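# A Direct Sum Theorem for Removing Tunability in Quantum Data Re-Uploading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data upload gate with a tunable frequency can be replaced, to error $\varepsilon$, by $\Theta(\log(1/\varepsilon))$ uploads of one fixed frequency. For a multivariate circuit, it has been unknown whether this price is due for every gate or only once for every input coordinate. We prove that on one qubit it is due for every gate: the worst case fixed upload depth for $n$ tunable gates on $m$ coordinates is
$$\Theta\big(n\log(n/\varepsilon)\big).$$
This holds for all $\varepsilon\le1/2$ when $n\le m^{6/5}$, and for all $\varepsilon$ below an inverse polynomial when $n\le m^2/\log^2m$. For $L$ layers and small error, the bound $O(Lm\log(1/\varepsilon))$ is optimal up to a factor $\log L\cdot\log(L\log(1/\varepsilon))$ whenever $m\ge\log_2L$. No bound additive in $L$ and $\log(1/\varepsilon)$ holds even for two coordinates. The cause is a lack of memory. With ancillas the worst case depth falls to $\Theta(n+m\log(m/\varepsilon))$, whereas circuits on $O(\log n)$ qubits still need $\Omega(n\log n)$ uploads at constant error. The main proof combines a dimension bound for the tangent space of a fixed upload circuit with the Turán–Nazarov inequality.

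## 1. Introduction

Data re-uploading circuits compute functions of a classical input by alternating trainable rotations with gates that encode the input [3, 4]. In the tunable model the encoding frequencies are trained as well. Pérez-Salinas et al. [2] showed that one fixed frequency already gives universality, and Liu and Pira [1] asked what this restriction costs. They replaced each tunable gate by its own fixed upload block. For $L$ layers of bounded frequencies on $m$ coordinates, this gave depth $O_\sigma(Lm\log^\sigma(Lm/\varepsilon))$ for every $\sigma>1$. They also proved a lower bound $\Omega(\log(1/\varepsilon))$ for targets that violate the period of the fixed gate.

The cost of one gate is now known to be $\Theta(\log(1/\varepsilon))$ [5, Sec. 10.30.4]. The corresponding problem for one fractional power of an unknown unitary is also settled [6, 7]. The cost of a circuit is a different question. The lower bounds of [1] restrict the input to a line, and they give a constant multiple of $\log(1/\varepsilon)$ per coordinate, however often the target uploads that coordinate. As observed in [1, App. C], an approximating circuit need not treat the tunable gates separately, so the single gate bounds cannot just be summed.

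It is not even clear that the sum should be the right answer. With ancillas, the price of precision can often be paid once for a whole computation, as in recent work on Hamiltonian simulation [8, 9] and gate compilation [10]. If the same were true on one qubit, a deep re-uploading circuit would lose almost nothing by giving up tunability. This work shows that the single gate costs do add, and that memory is the resource which avoids them.

First, we prove a direct sum theorem. We give explicit circuits with $n$ tunable gates for which every single qubit fixed upload approximation has depth
$$D\ge c\,n\log(1/\varepsilon)$$
at small error, with $n$ as large as a constant times $m^2/\log^2m$. Replacing the gates one at a time is therefore optimal up to a constant. The bound applies to a fixed target as $\varepsilon\to0$. It allows the coordinates to be uploaded in any order, and it only requires the scalar output to be approximated.

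Second, we extend the obstruction to constant error and to few coordinates. At error $1/2$, depth $\Omega(n\log n)$ is necessary even on $O(\log n)$ qubits. For $L$ layers on just two coordinates, the depth is $\Omega(\sqrt L\,\log(1/\varepsilon)/\log L)$ over a wide range of $\varepsilon$.

Third, we determine the cost with unrestricted memory. After one register per coordinate has been prepared, each tunable gate takes exactly one fixed upload. The total is $n+O(m\log(m/\varepsilon))$, which is optimal up to a constant.

Several ingredients come from elsewhere. The dimension count adapts the shifted partial derivative method of algebraic complexity [11, 12] to approximation. Cutting a computation into short segments is standard in time–space lower bounds [13]. The argument for few coordinates is a quantitative Sard argument in the style of Yomdin [14]. The upper bound adapts phase gradient and phase catalysis circuits [10, 15, 16] to a phase that depends on the data. Space–query tradeoffs for other quantum tasks appear in [17, 18]. We know of no earlier lower bound for this problem in which the number of layers multiplies $\log(1/\varepsilon)$.

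Section 2 gives the models and the results we quote. Section 3 states the theorems, Section 4 explains why they hold, and Section 5 lists what remains open. Appendices A–D contain the proofs.

## 2. Preliminaries and Methods

### Notation

Inputs lie in $[0,1]^m$. We put $z_k=e^{i\pi x_k}$, and $z^\alpha=e^{i\pi\alpha\cdot x}$ for any real vector $\alpha$. The symbol $\|\cdot\|_2$ denotes the $L^2$ norm on the unit cube, and matrices carry the operator norm. Throughout, $0<\varepsilon\le1/2$ and
$$\ell=\log(1/\varepsilon).$$
The letters $c,C$ denote positive universal constants whose values may change from line to line.

### 2.1 Circuit models and hypothesis families

**Definition 1 (Tunable upload circuits).** A tunable upload circuit with $L$ layers is
$$U(x)=B_L\,e^{iw_L\cdot x\,\sigma_z}B_{L-1}\cdots B_1\,e^{iw_1\cdot x\,\sigma_z}B_0,$$
where $B_j\in SU(2)$ and $w_j\in[-\pi/2,\pi/2]^m$. Its number of tunable gates, $n$, is the number of nonzero entries $w_{jk}$.

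Larger frequencies reduce to this range by splitting off integer multiples of $\pi/2$, which fixed uploads implement exactly [1].

**Definition 2 (Fixed upload circuits).** A fixed upload circuit of depth $D$ on $S$ qubits is
$$V(x)=B_DG_{k_D}B_{D-1}\cdots B_1G_{k_1}B_0,\qquad G_k=e^{i\frac\pi2x_k\sigma_z}\otimes I,$$
where $B_j\in U(d)$, $d=2^S$, and the sequence $k_1,\dots,k_D$ is arbitrary. We write $D_k$ for the number of uploads of $x_k$.

The case $S=1$ contains the coordinate wise model of [1, 2]. Since $G_k$ has eigenvalues $z_k^{\pm1/2}$, every entry of $V$ lies in
$$\prod_kz_k^{-D_k/2}\cdot\operatorname{span}\{z^\alpha:\alpha\in\mathbb Z^m,\ 0\le\alpha_k\le D_k\}.\tag{1}$$
This remains true for arbitrary matrices $B_j$. Setting some coordinates to constants turns $V$ into a fixed upload circuit in the remaining ones.

**Definition 3 (Approximation and cost).** The hypothesis function of a circuit $V$ is $h_V=\langle0|V|0\rangle$. Let $J$ append ancillas in the zero state.

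- $V$ *imitates* $U$ to error $\varepsilon$ if $|h_V-h_U|\le\varepsilon$ on the cube.
- $V$ *implements* $U$ to error $\varepsilon$ if $\|VJ-JU\|\le\varepsilon$ on the cube.

Let $D_{\rm gate}(n,m,\varepsilon)$ be the least depth that suffices on one qubit for every tunable circuit with at most $n$ gates on $m$ coordinates. Define $D_{\rm layer}(L,m,\varepsilon)$ in the same way for at most $L$ layers. Define $D_{\rm anc}(n,m,\varepsilon)$ like $D_{\rm gate}$, but with any number of qubits.

Implementation implies imitation. We prove all upper bounds for implementation and all lower bounds for imitation, so either notion may be used in these three quantities.

### 2.2 Generalized QSP theorem

**Theorem 4 (Generalized quantum signal processing [19], in the form of [1, 2]).** Let $P(z)=\sum_{|j|\le N}p_jz^j$ satisfy $|P|\le1$ on the unit circle. There is a one variable, single qubit fixed upload circuit $R(x)\in SU(2)$ of depth $2N$ with $h_R(x)=P(e^{i\pi x})$.

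### 2.3 Approximation tools

**Theorem 5 (Turán–Nazarov inequality [20]).** There is a universal $\Lambda_0>1$ with the following property. If $f(x)=\sum_{j=1}^Na_je^{i\lambda_jx}$ with real $\lambda_j$, and $E$ is a subset of positive measure of an interval $I$, then
$$\sup_I|f|\le(\Lambda_0|I|/|E|)^{N-1}\sup_E|f|.$$

The set $\{x\in[0,1]:|f(x)|\le\sqrt2\|f\|_2\}$ has measure at least $1/2$. With $\Lambda=2\Lambda_0$, it follows that
$$\sup_{[0,R]}|f|\le(\Lambda R)^N\|f\|_2\qquad(R\ge1).\tag{2}$$

Appendix D also uses two textbook facts.

- If $f$ is smooth on a submanifold $X\subset\mathbb R^k$, then $f+\langle u,\cdot\rangle$ has only nondegenerate critical points on $X$ for almost every $u\in\mathbb R^k$ [21, Ch. 1, §7].
- A system of $k$ real polynomial equations of degree at most $r$ in $k$ unknowns has at most $r^k$ solutions with invertible Jacobian (Bézout's bound [22, Sec. 11.5]).

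## 3. Main Results

### 3.1 Structural rigidity of tangent spaces

Let $V$ be a fixed upload circuit in $b$ coordinates. Its *tangent space* $\mathcal T_V$ is the complex span of all functions obtained from $h_V$ by replacing one $B_j$ with an arbitrary matrix. For positive integers $\Delta_1,\dots,\Delta_b$, put
$$\mathcal P=\operatorname{span}\{z^\alpha:\alpha\in\mathbb Z^b,\ 0\le\alpha_a<\Delta_a\},$$
and let $\mathcal P\mathcal T_V$ be the span of all products of an element of $\mathcal P$ with an element of $\mathcal T_V$.

**Theorem 6 (Tangent rigidity).** Every fixed upload circuit satisfies
$$\frac{\dim\mathcal P\mathcal T_V}{\dim\mathcal P}\le8d^2\Big(1+\sum_{a=1}^b\frac{D_a}{\Delta_a}\Big).$$

Appendix A contains the proof.

### 3.2 Upper bounds from catalytic registers

We first record the cost of treating each gate separately. This rate is known [5]. We include a short proof in Appendix B.1 because we need uniformity in the frequency.

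**Lemma 7 (Gate by gate replacement).** For $|\alpha|\le1$ and $N\ge1$, a single qubit fixed upload circuit of depth $2N$ implements $e^{i\pi\alpha x\sigma_z}$ to error $Ce^{-cN}$. Consequently
$$D_{\rm gate}(n,m,\varepsilon)\le Cn\log(n/\varepsilon),\qquad D_{\rm layer}(L,m,\varepsilon)\le CLm\log(Lm/\varepsilon).$$

**Theorem 8 (Catalytic upper bound).** Every tunable circuit with $n\ge1$ gates on $m$ coordinates is implemented to error $\varepsilon$ by a fixed upload circuit on $O(m\log(n/\varepsilon))$ qubits with
$$D\le n+Cm\log(m/\varepsilon).$$

The construction is in Appendix B.2.

### 3.3 Lower bounds from joint mismatch

**Theorem 9 (Direct sum theorem).** Let $b,s$ be positive integers and $T=2^b$. There is an explicit tunable circuit $U$ with $2T$ layers, at most $T+sb^2$ coordinates, and $n$ tunable gates of frequency $\pm\pi/4$, where $sT\le n\le13sT$, with the following property. If $16d^2\le T$ and $\varepsilon\le n^{-C}$, then every fixed upload circuit of dimension $d$ that imitates $U$ to error $\varepsilon$ has
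$$D\ge\frac{c}{d^2}\,n\log\frac1\varepsilon.$$

See Appendix C.2. The next theorem needs no small error and tolerates many more qubits.

**Theorem 10 (Constant error and small memory).** For every sufficiently large prime $p$ there is an explicit tunable circuit $U$ with $n=\Theta(p^{12/5})$ gates on $\Theta(p^2)$ coordinates with the following property. Every fixed upload circuit on $S\le\log^2n$ qubits that imitates $U$ to error $1/2$ has
$$D\ge c\,\frac{n\log^2n}{S+\log n}.$$
In particular, $D=\Omega(n\log n)$ when $S=O(\log n)$.

See Appendix C.4. Together with Lemma 7, these two theorems determine the worst case cost.

**Corollary 11 (The cost of removing tunability on one qubit).** Let $m\ge2$.

1. If $n\le m^2/\log^2m$ and $\varepsilon\le(2n)^{-C}$, then $D_{\rm gate}(n,m,\varepsilon)=\Theta(n\log(1/\varepsilon))$.
2. If $n\le m^{6/5}$, then $D_{\rm gate}(n,m,\varepsilon)=\Theta(n\log(n/\varepsilon))$ for every $\varepsilon\le1/2$.
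3. If $2\le L\le m$ and $\varepsilon\le(Lm)^{-C}$, then
$$c\,\frac{Lm}{\log^2L}\log\frac1\varepsilon\le D_{\rm layer}(L,m,\varepsilon)\le C\,Lm\log\frac1\varepsilon.$$

The parameters are chosen in Appendix C.5. The targets used so far have no more than about as many layers as coordinates. At the price of explicitness, we can also treat much deeper circuits.

**Theorem 12 (Deep circuits on few coordinates).** Let $m\ge2$, $L>128$ and $\ell\ge CL^{1/m}\log^2L$. Then
$$D_{\rm layer}(L,m,\varepsilon)\ge c\Big(1+\frac m{\log L}\Big)\frac{L\,\ell}{L^{1/m}\log L+\log\ell}.$$

See Appendix D. For $m\ge\log_2L$, the right side is at least $cLm\ell/(\log L\cdot\log(L\ell))$. For $m=2$ and $\ell=L$, it is at least $cL^{3/2}/\log L$. Thus a bound $O(L+\log(1/\varepsilon))$ is already impossible for two coordinates.

**Theorem 13 (The cost with unrestricted memory).** For all $n\ge m\ge1$ and $\varepsilon\le1/2$,
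$$D_{\rm anc}(n,m,\varepsilon)=\Theta\big(n+m\log(m/\varepsilon)\big).$$

The upper bound is Theorem 8, and Appendix C.3 supplies the lower bound. On the targets of Theorem 10, enough memory brings the depth at constant error down to $(1+o(1))n$.

## 4. Fixed Upload Approximation Mechanisms

### 4.1 Joint mismatch and dimension counting

The mismatch obstruction of [1] uses the fact that a fractional power of $z$ acquires the wrong phase when $x$ moves by one period. On a line, this says little about how many gates produced the phase. In $b$ coordinates, the $T=2^b$ products of the square roots $z_1^{1/2},\dots,z_b^{1/2}$ acquire $T$ different sign patterns. They are therefore linearly independent over the periodic polynomials. Turán–Nazarov shows that this independence survives an error $\varepsilon$ on the unit cube, as long as the polynomial coefficients have total degree below a constant times $\ell$.

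Our target runs through these $T$ products, and a separate probe coordinate exposes each one as a first derivative of the output. Any good imitation must then have all $T$ products close to its tangent space. By Theorem 6, a segment of the imitation whose degree is comparable to that of the coefficients accounts for only $O(d^2)$ independent functions. So the imitation needs $\Omega(T/d^2)$ such segments, wherever it places its uploads.

To make the bound tight, the target visits the products in the order of a binary counter. Most steps then change only a few coordinates, and each independent function costs the target a constant number of gates on average.

### 4.2 The role of memory

The factor $d^2$ counts the ways in which one segment connects to the rest of the circuit. A large register removes this bottleneck because it can carry the fractional powers forward in time. The state $\sum_uz^{u/K}|u\rangle$ is an eigenvector of every cyclic shift of $u$, once the wraparound is corrected by one fixed upload. Its eigenvalues are the required fractional phases. Each use returns the state unchanged, so the logarithmic cost is paid only to prepare and erase it.

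## 5. Conclusion and Outlook

In the ranges of Corollary 11, removing tunability from a single qubit model multiplies its worst case depth by $\Theta(\log(n/\varepsilon))$. No rearrangement of the circuit improves on gate by gate replacement by more than a constant. With a register for each coordinate, the same logarithm becomes an additive cost. Tunable frequencies thus give a provable saving for narrow circuits, which wide circuits can recover without them.

Some gaps remain. When all $Lm$ frequencies may be nonzero, our bounds differ by a factor $\log^2L$ for $L\le m$, and by the slightly larger factor of Theorem 12 for $m<L\le2^m$. For two coordinates, the exponent of $L$ lies between $1/2$ and $1$. We have not determined the tradeoff for memory between $\log^2n$ and about $m$ qubits. Our lower bounds also do not cover the dense encoding of [2], in which one upload accesses all coordinates in superposition.

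# Appendices

## A. Proofs for rigidity

*Proof of Theorem 6.* Give each upload of $x_a$ the weight $1/\Delta_a\le1$. Read the factors of $V$ in order, and close a segment as soon as its weight reaches $1$. This writes $V=V_Q\cdots V_1$, where every segment has weight below $2$ and
$$Q\le1+\sum_aD_a/\Delta_a.$$

Suppose that one constant matrix in $V_\nu$ is replaced, giving $\widetilde V_\nu$. The resulting function is
$$\sum_{u,v=1}^dM_{\nu uv}\,(\widetilde V_\nu)_{uv},\qquad M_{\nu uv}=\langle0|V_Q\cdots V_{\nu+1}|u\rangle\,\langle v|V_{\nu-1}\cdots V_1|0\rangle.$$
The functions $M_{\nu uv}$ do not depend on the replacement. Let $r_a$ count the uploads of $x_a$ in $V_\nu$. By (1), the product of the $(u,v)$ term with any element of $\mathcal P$ lies in
$$M_{\nu uv}\,z^{-r/2}\operatorname{span}\{z^\alpha:\alpha\in\mathbb Z^b,\ 0\le\alpha_a<\Delta_a+r_a\}.$$
This space has dimension at most
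$$\prod_a(\Delta_a+r_a)\le\exp\Big(\sum_a\frac{r_a}{\Delta_a}\Big)\dim\mathcal P\le8\dim\mathcal P.$$
The sum of these $Qd^2$ spaces contains $\mathcal P\mathcal T_V$. ∎

## B. Proofs for upper bounds

### B.1 Single gate replacement

*Proof of Lemma 7.* Let $\chi$ be the convolution of the indicator of $[-1/2,3/2]$ with the centered Gaussian density of variance $1/N$. Then $\chi\ge0$ and $\sum_{j\in\mathbb Z}\chi(x-2j)=1$. Hence the $2$-periodic function
$$f(x)=\sum_{j\in\mathbb Z}\chi(x-2j)\,e^{i\pi\alpha(x-2j)}$$
satisfies $|f|\le1$. On $[0,1]$ we have $|f-z^\alpha|\le2(1-\chi)\le4e^{-N/8}$.

The coefficient of $z^j$ in $f$ is $\frac12\int_{\mathbb R}\chi(x)e^{i\pi(\alpha-j)x}dx$, which has modulus at most $e^{-\pi^2(j-\alpha)^2/(2N)}$. Truncating to $|j|\le N$ therefore changes $f$ by at most $\eta=Ce^{-N}$. Dividing the truncation by $1+\eta$ gives a Laurent polynomial $P$ with $|P|\le1$ on the circle and $|P-z^\alpha|\le Ce^{-N/8}$ on $[0,1]$.

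Let $R$ be the circuit from Theorem 4. Both $R$ and the target lie in $SU(2)$, so
$$\|R-e^{i\pi\alpha x\sigma_z}\|^2=2-2\operatorname{Re}(Pz^{-\alpha})\le2|P-z^\alpha|.$$
This proves the first claim. For a circuit, replace each of its $n\le Lm$ gates to error $\varepsilon/n$ and add the errors. ∎

### B.2 Catalytic replacement

*Proof of Theorem 8.* Let $K$ be the least power of two with $K\ge\pi n/\varepsilon$. Round every frequency to the form $w=\pi j/K$, where $j$ is an integer and $|j|\le K/2$. The circuit changes by at most $n\pi/(2K)\le\varepsilon/2$.

We use one work qubit, and for each coordinate a register with basis $|0\rangle,\dots,|K-1\rangle$. Suppose first that the register for $x_k$ holds
$$|\psi_k\rangle=K^{-1/2}\sum_{u=0}^{K-1}z_k^{u/K}|u\rangle.$$
For an integer $0\le a\le K$, perform the following steps with the work qubit initially zero.

1. Write $u+a=u'+\kappa K$ with $0\le u'<K$ and $\kappa\in\{0,1\}$. Reversibly replace $u$ by $u'$ and store $\kappa$ in the work qubit.
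2. Upload $x_k$ on the work qubit. This contributes the phase $z_k^{1/2-\kappa}$.
3. Erase the work qubit, using that $\kappa=1$ exactly when $u'<a$.

Since $u/K-\kappa=(u'-a)/K$, these steps multiply $|\psi_k\rangle$ by $z_k^{1/2-a/K}$. Control $a$ on the original qubit, taking $a=K/2\mp j$ when $\sigma_z=\pm1$. The result is exactly $e^{iwx_k\sigma_z}$, with one upload and with $|\psi_k\rangle$ unchanged. The rounded circuit thus takes $n$ uploads.

To prepare $|\psi_k\rangle$, apply
$$\sum_u|u\rangle\langle u|\otimes e^{i\pi(u/K)x_k\sigma_z}$$
to the uniform superposition and the work qubit. The circuits of Lemma 7 have the same depth for all $u$. Controlling only their constant gates on $u$ therefore implements this operator to error $\varepsilon/(4m)$ with $O(\log(m/\varepsilon))$ uploads. Its inverse has the same cost and is used to erase the register at the end. These $2m$ operations contribute error at most $\varepsilon/2$. ∎

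## C. Proofs for lower bounds

### C.1 The joint mismatch obstruction

Fix an integer $K\ge2$ and distinct vectors
$$\beta_1,\dots,\beta_T\in\{0,1/K,\dots,(K-1)/K\}^b.$$
With $\mathcal P$ as in Section 3.1, put
$$\Gamma=(2\Lambda K)^{K\sum_a\Delta_a},\qquad F_v=\sum_{t=1}^Tv_tz^{\beta_t}\quad(v\in\mathbb R^T).$$

**Lemma 14 (Stable independence).** If $q_1,\dots,q_T\in\mathcal P$ and $f=\sum_tq_tz^{\beta_t}$, then $\sup|q_t|\le\Gamma\|f\|_2$ for every $t$.

*Proof.* As a function of $x_a$, $f$ has period $2K$ and at most $K\Delta_a$ exponential terms. Applying (2) to one coordinate after another gives $\sup_{\mathbb R^b}|f|\le\Gamma\|f\|_2$. By orthogonality of the characters of $(\mathbb Z/K\mathbb Z)^b$,
$$q_t(x)=K^{-b}\sum_{j\in\{0,\dots,K-1\}^b}(z^{-\beta_t}f)(x+2j).$$
The claim follows. ∎

**Proposition 15 (Joint mismatch).** Let $V$ be a fixed upload circuit in $b$ coordinates, and let $v_1,\dots,v_{T'}\in\mathbb R^T$ be orthonormal. Suppose that each $F_{v_j}$ lies within $L^2$ distance $\delta$ of $\mathcal T_V$, where $T^2\Gamma\delta<1$. Then
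$$1+\sum_a\frac{D_a}{\Delta_a}\ge\frac{T'}{8d^2}.$$

*Proof.* Choose $g_j\in\mathcal T_V$ with $\|g_j-F_{v_j}\|_2\le\delta$. We show that the linear map
$$\mathcal P^{T'}\to\mathcal P\mathcal T_V,\qquad(p_j)\mapsto\sum_jp_jg_j,$$
is injective. Theorem 6 then gives the result.

Suppose that $\sum_jp_jg_j=0$. Put $q_t=\sum_j(v_j)_tp_j$ and
$$f=\sum_jp_jF_{v_j}=\sum_tq_tz^{\beta_t}.$$
Orthonormality gives $p_j=\sum_t(v_j)_tq_t$, so Lemma 14 yields $\sup|p_j|\le T\Gamma\|f\|_2$. Therefore
$$\|f\|_2=\Big\|\sum_jp_j(F_{v_j}-g_j)\Big\|_2\le T^2\Gamma\delta\,\|f\|_2.$$
Thus $f=0$, and every $p_j$ vanishes. ∎

**The target circuits.** Theorems 9, 10 and 12 use one construction. Given any vectors $\beta_1,\dots,\beta_T$ with entries in $[0,1]$, put $\tau_t=\frac\pi2\beta_t\cdot x$ and
$$W(x,\theta)=-i\sigma_x\,W_T\cdots W_1,\qquad W_t=e^{-i\tau_t\sigma_z}e^{i\theta_t\sigma_x}e^{i\tau_t\sigma_z}.$$
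We have $W_t=\cos\theta_t+i\sin\theta_t\,X_t$, where $X_t$ is unitary and $X_t|0\rangle=z^{\beta_t}|1\rangle$. Hence
$$h_W(x,0)=0,\qquad\partial_{\theta_t}h_W(x,0)=z^{\beta_t}.\tag{3}$$

For constant $\theta$, $W$ is a tunable circuit with $T+1$ layers. Their frequency vectors are $\frac\pi2(\beta_{t+1}-\beta_t)$ for $0\le t\le T$, where $\beta_0=\beta_{T+1}=0$. We may also introduce disjoint sets $Y_t$ of new *probe coordinates* and substitute
$$\theta_t=\frac\pi4\sum_{y\in Y_t}\Big(y-\frac12\Big).\tag{4}$$
This adds $T$ tunable layers, because $\sigma_x$ is conjugate to $\sigma_z$ in $SU(2)$. We call the original coordinates *data coordinates*.

### C.2 The direct sum theorem

*Proof of Theorem 9.* **Construction.** For $1\le a\le b$ let $\kappa_a=\min(a^2,b)$. Then
$$\sum_a\kappa_a\le b^2,\qquad\sum_a\kappa_a^{-1}\le3,\qquad\sum_a\kappa_a2^{1-a}\le12.$$
Take $b$ disjoint groups of data coordinates, the $a$-th of size $s\kappa_a$. On every coordinate of group $a$, let $\beta_t$ equal half the $a$-th lowest binary digit of $t-1$. Let $U$ be $W$ with one probe coordinate $y_t$ in each $Y_t$.

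Since $\beta_1=0$, there are $2T$ layers. There are at most $T+sb^2$ coordinates. Digit $a$ changes $2^{1-a}T$ times along the sequence $0,1,\dots,T-1,0$. Thus
$$n=T+sT\sum_a\kappa_a2^{1-a}\in[sT,13sT].$$

**Restriction.** Let $V$ imitate $U$ to error $\varepsilon$. We may assume $D\le n\ell$. In group $a$, keep a coordinate $x_a$ that $V$ uploads least often, say $D_a$ times. Then
$$\sum_as\kappa_aD_a\le D.\tag{5}$$
Set the other data coordinates to $0$. The restricted vectors $\beta_t$ are all the elements of $\{0,1/2\}^b$. Setting the probes to $1/2$ as well gives a circuit $V'$ in $b$ coordinates. By the product rule, the derivative $\partial_{y_t}h_V$ at these values belongs to $\mathcal T_{V'}$.

**Derivatives.** The error $g=h_V-h_U$ satisfies $|g|\le\varepsilon$ and
$$|\partial_{y_t}^2g|\le(\pi D/2)^2+(\pi/4)^2\le3(D+1)^2.$$
Taylor's formula at $y_t=1/2$ with step $\sqrt\varepsilon/(D+1)$ gives $|\partial_{y_t}g|\le\frac72(D+1)\sqrt\varepsilon$. By (3) and (4), $\partial_{y_t}h_U=\frac\pi4z^{\beta_t}$ when all probes equal $1/2$. So every $z^{\beta_t}$ lies within
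$$\delta=5(D+1)\sqrt\varepsilon$$
of $\mathcal T_{V'}$.

**Counting.** Take $K=2$, $c_1=1/(24\log(4\Lambda))$ and $\Delta_a=\lceil c_1\ell/\kappa_a\rceil$. Then $\sum_a\Delta_a\le3c_1\ell+b$, so $\Gamma\le\varepsilon^{-1/4}(4\Lambda)^{2b}$. Since $2^b=T\le n$ and $D\le n\ell$, we obtain
$$T^2\Gamma\delta\le n^{C_1}\ell\,\varepsilon^{1/4}$$
for a universal $C_1$. This is below $1$ when $\varepsilon\le n^{-C}$ with $C$ large enough.

Apply Proposition 15 to the standard basis of $\mathbb R^T$ and use (5):
$$\frac T{8d^2}\le1+\sum_a\frac{\kappa_aD_a}{c_1\ell}\le1+\frac D{c_1s\ell}.$$
As $T\ge16d^2$, it follows that
$$D\ge\frac{c_1sT\ell}{16d^2}\ge\frac{c_1n\ell}{208\,d^2}.\qquad∎$$

### C.3 Unrestricted memory

The next lemma shows that mismatches in different coordinates accumulate.

**Lemma 16 (Product bound).** There is a universal $\Lambda_1>1$ with the following property. Let $f$ be a trigonometric polynomial of period $4$ in each of $m$ coordinates, with $|f|\le1$ on $\mathbb R^m$ and at most $N_k\ge1$ distinct frequencies in $x_k$. Then, for either common sign,
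$$\Big|\int_{[0,1]^m}f\prod_kz_k^{\pm1/4}\,dx\Big|\le\prod_k\big(1-\Lambda_1^{-N_k}\big).$$

*Proof.* By conjugation it suffices to treat the minus sign. First let $m=1$, and multiply $f$ by a phase so that the integral $I$ is nonnegative. The function $g=f-z^{1/4}$ satisfies $\|g\|_2^2\le2-2I$ and $|g(4)-g(0)|=2$. By (2), $1\le(4\Lambda)^{N_1+1}\|g\|_2$. Hence $1-I\ge\Lambda_1^{-N_1}$ with $\Lambda_1=2(4\Lambda)^4$.

In general, integrate over $x_1$ first. The result is a trigonometric polynomial in the other coordinates, has no new frequencies, and is bounded on $\mathbb R^{m-1}$ by $1-\Lambda_1^{-N_1}$. Induction completes the proof. ∎

*Proof of Theorem 13.* Only the lower bound remains. Suppose that $V$ imitates $e^{i\frac\pi4(x_1+\dots+x_m)\sigma_z}$. By (1) and Lemma 16,
$$1-\varepsilon\le\prod_k\big(1-\Lambda_1^{-D_k-1}\big).$$
Thus $\sum_k\Lambda_1^{-D_k-1}\le2\varepsilon$, and convexity gives
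$$D\ge m\Big(\frac{\log(m/(2\varepsilon))}{\log\Lambda_1}-1\Big).\tag{6}$$

Next consider $(e^{i\frac\pi2x_1\sigma_z})^n$. Its hypothesis function moves from $1$ to $i$ as $x_1$ moves from $0$ to $1/n$. An imitation must move by at least $\sqrt2-1$, and its derivative is at most $\pi D/2$ in modulus. So $D\ge n/4$. Since $n\ge m$, the larger of the two bounds is at least $c(n+m\log(m/\varepsilon))$. ∎

### C.4 Constant error and small memory

*Proof of Theorem 10.* **Construction.** Index the data coordinates by the points of $\mathbb F_p^2$. Take any $T=\lceil p^{7/5}\rceil$ distinct affine lines, and let $\beta_t$ be $1/4$ times the indicator of line $t$. Let $U$ be $W$ with $R=\lceil p^{3/5}\rceil$ probe coordinates in each $Y_t$. It has $\Theta(p^2)$ coordinates and $n=\Theta(Tp)=\Theta(p^{12/5})$ gates.

Let $V$ imitate $U$ to error $1/2$. Put
$$q=\Big\lceil\frac{10S}{\log_2p}\Big\rceil,\qquad r=\frac{\log p}{6q\log\Lambda_1}.$$
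Then $d^{1/(2q)}\le p^{1/20}$, $q=O(\log p)$ and $r\ge c$. We show that $D>Tpr/100$ for large $p$, which implies the theorem. Assume the contrary.

**Good lines.** Cut $V=V_Q\cdots V_1$ into segments with at most $rp^2/8$ uploads each. For large $p$ this can be done with
$$Q\le1+\frac{16D}{rp^2}\le\frac T{5p}.$$
Call a point *heavy* in a segment if the segment uploads its coordinate more than $r$ times, and *light* otherwise. Each segment has at most $p^2/8$ heavy points.

Two lines share at most one point. If $u=(p+1)/2$ lines each contained at least $3p/4$ heavy points, their union would contain at least
$$\frac{3pu}4-\binom u2>\frac{p^2}8$$
heavy points. So each segment has at most $p/2$ such lines. Discarding them for all segments removes at most $T/10$ indices $t$.

In each $Y_t$, choose a probe $y_t$ with the least number $k_t$ of uploads. Since $\sum_tk_t\le D/R$, at most $T/10$ indices have $k_t>p^{2/5}r$. Discard these too. We retain a set $\mathcal G$ of $N\ge T/2$ indices. Each has $k_t\le p^{2/5}r$, and its line has at least $p/4$ light points in every segment.

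**A test that the target passes.** Set all probes other than the $y_t$ with $t\in\mathcal G$ to $1/2$. For $t\in\mathcal G$, choose the angles $\theta_t=\frac\pi4(y_t-\frac12)$ independently and uniformly in $[-a,a]$, where $a=\sqrt{3/N}$. For large $p$ these inputs lie in the cube. Independently choose the data coordinates uniformly, and put
$$Z=\sum_{t\in\mathcal G}\theta_tz^{-\beta_t}.$$
Then $\mathbb E|Z|^2=1$. Let $\vartheta$ be uniform on $[-a,a]$. Averaging the factors $W_t=\cos\theta_t+i\sin\theta_t\,X_t$ separately gives
$$\mathbb E[Zh_U]=N\,\mathbb E[\vartheta\sin\vartheta]\,(\mathbb E\cos\vartheta)^{N-1}\longrightarrow e^{-1/2}>0.6$$
as $N\to\infty$. Since $|h_V-h_U|\le1/2$, for large $p$ we have
$$|\mathbb E[Zh_V]|\ge1/10.\tag{7}$$

**Reduction to segments.** Integration by parts gives $\mathbb E[\theta_th_V]=\mathbb E[\omega_t\,\partial_{\theta_t}h_V]$ for each fixed $x$, where
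$$\omega_t=\frac{a^2-\theta_t^2}2\in\Big[0,\frac3{2N}\Big].$$
By the product rule and unitarity of the other segments,
$$|\mathbb E[Zh_V]|\le\sum_{\nu=1}^Q\mathbb E\|M_\nu\|,\qquad M_\nu=\sum_{t\in\mathcal G}z^{-\beta_t}A_{t\nu},\qquad A_{t\nu}=\omega_t\,\partial_{\theta_t}V_\nu.\tag{8}$$
If segment $\nu$ uploads $y_t$ exactly $k_{t\nu}$ times, then $\|A_{t\nu}\|\le\gamma_{t\nu}:=3k_{t\nu}/N$ for all real $x$.

**A moment bound.** Fix $\nu$ and the angles, and write $\Sigma_\nu=\sum_t\gamma_{t\nu}^2$. Expand $\mathbb E_x\operatorname{tr}(M_\nu M_\nu^\dagger)^q$ over tuples $(t_1,\dots,t_{2q})$. Each term has modulus at most $d\prod_j\gamma_{t_j\nu}$.

Consider first the tuples in which every index that occurs does so at least twice. There are at most $(2q)^{2q}$ patterns of equal indices, and $\sum_t\gamma_{t\nu}^u\le\Sigma_\nu^{u/2}$ for $u\ge2$. These tuples therefore contribute at most $d(2q)^{2q}\Sigma_\nu^q$.

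Suppose instead that some $t$ occurs exactly once. Its line has at least $p/4-2q\ge p/5$ light points that lie on no other line of the tuple. Fix all the other coordinates. In the remaining ones, the integrand is $\prod z_k^{\pm1/4}$ times a trigonometric polynomial of period $4$. By (1), that polynomial has at most $2qr+1$ frequencies in each coordinate. It is bounded by $d\prod_j\gamma_{t_j\nu}$ for all real arguments. Lemma 16 improves the bound on this term by the factor
$$\exp\Big(-\frac p5\Lambda_1^{-2qr-1}\Big)=\exp\Big(-\frac{p^{2/3}}{5\Lambda_1}\Big)\le e^{-\sqrt p}.$$
All such tuples together contribute at most
$$d\,e^{-\sqrt p}\Big(\sum_t\gamma_{t\nu}\Big)^{2q}\le d\,e^{-\sqrt p}\,T^q\,\Sigma_\nu^q\le d\,\Sigma_\nu^q,$$
because $q=O(\log p)$. Taking $2q$-th roots gives $\mathbb E\|M_\nu\|\le3q\,p^{1/20}\Sigma_\nu^{1/2}$.

**Conclusion.** By Cauchy–Schwarz,
$$\sum_\nu\Sigma_\nu^{1/2}\le\frac3N\Big(Q\sum_{t\in\mathcal G}k_t^2\Big)^{1/2}\le3p^{2/5}r\sqrt{Q/N}\le3r\,p^{-1/10}.$$
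So (8) is at most $9qr\,p^{-1/20}=O(p^{-1/20}\log p)$. This contradicts (7) for large $p$. ∎

### C.5 Worst case cost

*Proof of Corollary 11.* The upper bounds are Lemma 7.

For part 1, we show that
$$D_{\rm gate}\ge c\min(n,\,m^2/\log^2m)\,\ell\qquad\text{whenever }\varepsilon\le(2n)^{-C}.\tag{9}$$
If $\min(m/2,n/13)<64$, the minimum in (9) is bounded, and (6) for one coordinate suffices. Otherwise let $T=2^b\ge64$ be the largest power of two not exceeding $\min(m/2,n/13)$, and put
$$s=\min\big(\lfloor m/(2b^2)\rfloor,\lfloor n/(13T)\rfloor\big).$$
Here $s\ge1$, since $b^2\le T$. The circuit of Theorem 9 has at most $m$ coordinates and at most $n$ gates. Either $T>n/26$ or $T>m/4$. In both cases $sT\ge c\min(n,m^2/\log^2m)$, which proves (9).

For part 2, inequality (9) handles $\varepsilon\le(2n)^{-C}$. For larger $\varepsilon$ we have $\log(n/\varepsilon)=O(\log(2n))$. If $n$ is large, Bertrand's postulate provides a prime $p=\Theta(n^{5/12})$ for which the circuit of Theorem 10 has at most $n$ gates and at most $n^{5/6}\le m$ coordinates. That theorem gives $D\ge cn\log n$. Bounded $n$ is covered by the bound $D\ge n/4$ from Appendix C.3.

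For part 3, use (6) if $L<128$. Otherwise take the largest power of two $T=2^b\le L/2$, put $s=\lfloor m/(2b^2)\rfloor$, and apply Theorem 9. ∎

## D. Deep circuits on few coordinates

With few coordinates there is no room for probes, so we vary the angles $\theta$ of the target instead. Different angles may have unrelated imitations. The next lemma nevertheless finds one circuit whose tangent space is close to half of the target directions. We keep the notation of Appendix C.1.

**Lemma 17 (From many imitations to one tangent space).** Let $T$ be even and $\rho>0$. Suppose that for every $\theta\in[0,\rho]^T$, some single qubit circuit in $b$ coordinates, of depth at most $D_0$, satisfies $\|h_V-F_\theta\|_2\le2\varepsilon$. Put
$$\mathcal N=2\big((D_0+1)^b+T\big),\qquad\mathcal B=(2D_0+4)^{5D_0+8+T}.$$
Then there are a single qubit circuit $V$ of depth at most $D_0$ and $T/2$ orthonormal vectors $v\in\mathbb R^T$ such that each $F_v$ lies within
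$$\delta=24\,\mathcal N\big[\mathcal B\,(b+1)^{D_0}\big]^{2/T}\,\frac\varepsilon\rho$$
of $\mathcal T_V$.

*Proof.* **Fixing the upload order.** There are at most $(b+1)^{D_0}$ upload orders. One of them, of length $N\le D_0$, serves a closed set $\Theta$ of angles with measure at least $\rho^T(b+1)^{-D_0}$.

Write the constant gates as elements of $SU(2)=S^3$, with one overall phase. Circuits with this order are then parametrized by
$$g\in X=(S^3)^{N+1}\times S^1\subset\mathbb R^{4N+6}.$$
Their hypothesis function $\Phi(g)$ is a polynomial of degree at most $N+2$ in $g$. The image of $d\Phi_g$ lies in the tangent space of the corresponding circuit. By (1), the residual
$$f(\theta,g)=\Phi(g)-F_\theta$$
takes values in a real subspace of $L^2$ of dimension at most $\mathcal N$. Fix an orthonormal basis of that subspace.

**A manifold of approximate solutions.** Consider
$$\Psi_\theta(g)=\|f(\theta,g)\|_2^2+\langle u,g\rangle.$$
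By the first fact in Section 2.3 and Fubini's theorem, we can choose $u$ so that $|\langle u,g\rangle|\le\varepsilon^2$ on $X$ and $\Psi_\theta$ has only nondegenerate critical points for almost every $\theta$. For $\theta\in\Theta$, a minimizer of $\Psi_\theta$ has $\|f\|_2^2\le6\varepsilon^2$.

Let $\mathcal M$ consist of the pairs $(\theta,g)\in(0,\rho)^T\times X$ for which $g$ is a nondegenerate critical point of $\Psi_\theta$ and $\|f\|_2<3\varepsilon$. By the implicit function theorem, $\mathcal M$ is a $T$-dimensional manifold with local coordinates $\theta$. Its projection covers almost all of $\Theta$, so
$$\int_{\mathcal M}d\theta\ge\rho^T(b+1)^{-D_0}.\tag{10}$$

**Bounding minors.** Let $A=df/d\theta$ be the derivative along $\mathcal M$, and put $j=T/2$. Choose a set $I$ of $j$ components of $\theta$ and a set $I'$ of $j$ components of $f$. The map
$$(\theta_I,f_{I'}):\mathcal M\to[0,\rho]^j\times[-3\varepsilon,3\varepsilon]^j$$
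has Jacobian determinant equal, up to sign, to the minor of $A$ with rows $I'$ and columns outside $I$.

A point in a fiber of this map solves three groups of equations: the $4N+6$ Lagrange equations for $\Psi_\theta$, the $N+2$ sphere equations, and the $T$ fiber equations. The unknowns are $g$, the $N+2$ multipliers and $\theta$. This is a square system of size $5N+8+T$ and degree at most $2N+4$.

Where the minor is nonzero, the system has invertible Jacobian. Indeed, nondegeneracy makes the first two groups invertible in $g$ and the multipliers, and the Schur complement is the Jacobian of $(\theta_I,f_{I'})$. By Bézout's bound, each fiber contains at most $\mathcal B$ such points. The change of variables formula, counted with multiplicity, gives
$$\int_{\mathcal M}|\text{minor}|\,d\theta\le\mathcal B\,(6\varepsilon\rho)^j.$$

There are at most $2^T\mathcal N^j$ minors of order $j$. By (10), at some point of $\mathcal M$ the sum of their absolute values is at most
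$$2^T\mathcal N^j\mathcal B\,(b+1)^{D_0}(6\varepsilon/\rho)^j=\delta^j.$$
By Cauchy–Binet, this sum bounds the product of the $j$ largest singular values of $A$. The other $j$ singular values are therefore at most $\delta$. Their right singular vectors $v$ are orthonormal and satisfy
$$\Big\|d\Phi_g\Big(\frac{dg}{d\theta}v\Big)-F_v\Big\|_2=\|Av\|_2\le\delta.$$
Take $V$ to be the circuit with parameters $g$ at this point. ∎

*Proof of Theorem 12.* Put
$$T=2\Big\lfloor\frac{L-1}2\Big\rfloor\ge128,\qquad b=\min(m,\lceil\log_2L\rceil),\qquad K=\lceil L^{1/b}\rceil.$$
Then $2\le K\le2L^{1/m}$, $K^b\ge T$ and $b\log(2\Lambda K)\le C\log L$. Choose distinct vectors $\beta_1,\dots,\beta_T$ as in Appendix C.1, and let $\rho=\sqrt\varepsilon/T$. For $\theta\in[0,\rho]^T$, Taylor's formula and (3) give
$$|h_W(x,\theta)-F_\theta(x)|\le\frac12\Big(\sum_t\theta_t\Big)^2\le\frac\varepsilon2.$$

Replace each of the $b$ coordinates of $W$ by a sum of $\lfloor m/b\rfloor$ separate coordinates. The resulting targets have at most $L$ layers, so each has an imitation of depth at most $D=D_{\rm layer}(L,m,\varepsilon)$. In each imitation, keep the least uploaded coordinate of every group and set the others to $0$. The hypothesis of Lemma 17 then holds with an integer $D_0\le D/\lfloor m/b\rfloor$. It suffices to prove
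$$D_0\ge\frac{cL\ell}{L^{1/m}\log L+\log\ell}.\tag{11}$$

Let $c_2$ be a small constant. If $D_0>c_2L\ell/\log(L\ell)$, then (11) holds. Otherwise the distance in Lemma 17 satisfies
$$\log\delta\le-\frac\ell2+C\Big(b+\frac{D_0}T\Big)\log(D_0+L)\le-\frac{2\ell}5.$$
In the last step, the term containing $D_0/T$ is at most $Cc_2\ell$. The term containing $b$ is at most $C\log L\cdot\log(L\ell)$, which is a small fraction of $\ell$ when the constant in the hypothesis on $\ell$ is large.

Take every $\Delta_a$ equal to
$$\Delta=\Big\lceil\frac{c_3\,\ell}{L^{1/m}\log L}\Big\rceil.$$
For small $c_3$, the hypothesis on $\ell$ gives $\log\Gamma\le C\Delta L^{1/m}\log L\le\ell/5$ and $2\log T<\ell/5$. Hence $T^2\Gamma\delta<1$. Proposition 15, with $T'=T/2$ and $d=2$, yields
$$1+\frac{D_0}\Delta\ge\frac T{64}.$$
Thus $D_0\ge T\Delta/128$, which implies (11). ∎
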